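# Lexicographic Max-Min Fair Aloha Rates: PosSLP-Hard to Approximate, Polynomial after Perturbing the Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of lexicographic max-min fairness in slotted Aloha networks. The fair rates come from a short sequence of convex programs, yet we prove that approximating them is PosSLP-hard. This holds for single-hop networks with unit capacities, where the input contains no numerical data. For every fixed $\eta>0$, it is PosSLP-hard to tell whether a link is entitled to a rate of at least $1-\eta$ or at most $\eta$, even when the degrees are bounded in terms of $\eta$. With $n$ links and unbounded degrees, the hardness extends to a factor $n^{1-\eta}$, while a factor $4n$ is trivial. Unconditionally, changing capacities by $2^{-2^{\Omega(n)}}$ can move a fair rate across almost the whole unit interval.

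We also give a centralized algorithm for end-to-end sessions on fixed routes. It lowers each capacity by at most an $\epsilon$ fraction and finds the exact fair rates of the resulting network, in time polynomial in the input length and $\log(1/\epsilon)$. Consequently, under independent uniform perturbations of the capacities, the fair rates can be approximated in polynomial time with high probability.

## 1 Introduction

A rate allocation is lexicographic max-min fair if its smallest rate is as large as possible, its second smallest rate is as large as possible subject to that, and so on. In a wired network with fixed routes, a bottleneck algorithm finds this allocation exactly in polynomial time [2]. Wang, Kar and Pang [1] carried the bottleneck idea over to slotted Aloha. Their procedure solves a convex program, freezes some bottleneck links, and repeats, at most once per link.

This suggests that fair random access is computationally easy. However, the correctness proof in [1] assumes that every convex program is solved exactly, and no bound is given on the precision needed. Whether the fair rates can be found efficiently was therefore unresolved. The extension to end-to-end multi-hop sessions was left as an open problem.

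We show that the worst case is hard, even for very rough answers. In the single-hop model of [1], approximating the fair rates is at least as hard as PosSLP, the problem of deciding the sign of an integer given by an arithmetic circuit. A polynomial-time approximation algorithm would let a Turing machine simulate exact unit-cost rational arithmetic with polynomial overhead. The hardness holds for a constant gap at bounded degree, and for an almost linear factor in general (Theorem 1). The same construction gives an unconditional, doubly exponential lower bound on the time needed by any protocol that must learn link losses by observation (Theorem 2).

We then show that a tiny sacrifice of capacity removes the obstacle, also for end-to-end sessions on fixed routes. A centralized polynomial-time algorithm attains exact fairness after lowering the capacities by an exponentially small fraction (Theorem 3). For randomly perturbed capacities, its output is close to the true fair rates with high probability (Theorem 4).

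Several earlier works are related. Radunović and Le Boudec [3] give a general max-min programming scheme. Leith, Cao and Subramanian [4] use water-filling for 802.11 mesh networks, and Baccelli and Singh [5] treat a spatial Aloha model whose link graph is complete. Abernethy, Schapire and Syed [8] show that inexact stages can ruin lexicographic maximization over some convex sets, and that convergence can be arbitrarily slow. Their examples are abstract sets and give no complexity-theoretic hardness. We know of no earlier hardness result for the problem of [1], nor of an earlier polynomial-time guarantee for all of its rates.

We borrow two ideas. The plan of simulating a circuit with tiny numbers and then amplifying its sign by square roots is due to Etessami and Yannakakis [12, 13], who used it for recursive Markov chains and Nash equilibria. The formula for attempt probabilities in terms of prices comes from [6, 7]. The new ingredients are the exact arithmetic and sign amplification performed by fairness alone, the device that makes the bottlenecks occur in the right order at bounded degree, and the rounding of capacities in the algorithm.

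Section 2 states the problem, and Section 3 develops a certificate of fairness. Section 4 contains the lower bounds and Section 5 the algorithm. Section 6 concludes. The proofs of the numbered results are in the appendix.

## 2 Problem Formulation

### 2.1 System Model

We use the model of [1], with capacities and routes added. A network has an undirected hearing graph and a set $L$ of $n$ links, which are ordered pairs of adjacent nodes. A node with an outgoing link is a *transmitter*. For a link $l$, let $i(l)$ be its transmitter. Let $D_l$ be the set of other transmitters that equal or are adjacent to the receiver of $l$.

In each slot, link $l$ is attempted with probability $p_l\ge0$, where $P_i=\sum_{l:\,i(l)=i}p_l\le1$. Its throughput is
$$x_l(p)=c_l\,p_l\prod_{k\in D_l}(1-P_k).\tag{1}$$
The capacity $c_l\in(0,1]$ is the probability that a packet which avoids collision also escapes an independent erasure.

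There are $m$ sessions. Session $s$ has a fixed nonempty route $R_s\subseteq L$, and every link lies on some route. Session rates $r\ge0$ put the load $y_l(r)=\sum_{s:\,l\in R_s}r_s$ on link $l$. We say that $p$ *carries* $r$ if $y_l(r)\le x_l(p)$ for all $l$, and then $r$ is *feasible*.

A network is *single-hop* if it has one session per link, using only that link. The model of [1] is the single-hop case with all $c_l=1$.

### 2.2 Lexicographic Max-Min Fair Rate

We write $r'\succeq r$ if, after both vectors are sorted in nondecreasing order, $r'$ is lexicographically at least $r$. Deleting an equal entry from both vectors does not change this comparison. The *fair rate vector* $r^*=r^*(c)$ is the feasible vector that is greatest in this order. It exists by compactness. It is unique because the positive feasible vectors form a convex set in logarithmic coordinates [3, 8].

Taking every $p_l=1/(2n)$ gives $x_l\ge c_l/(4n)$. Hence, in the model of [1], all fair rates lie in $[1/(4n),1]$.

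### 2.3 The Problem PosSLP

A straight-line program of length $K$ defines integers $z_0=1$ and $z_i=z_j\circ z_k$ for $1\le i\le K$, where $j,k<i$ and $\circ\in\{+,-,\times\}$. PosSLP asks whether $z_K>0$.

The class $\mathrm P^{\mathrm{PosSLP}}$ consists exactly of the problems decidable in polynomial time with unit-cost exact rational arithmetic, and it contains the sum-of-square-roots problem [9]. PosSLP is not known to be in NP; the best upper bounds lie in the counting hierarchy [9, 11]. Under a conjecture on radicals of polynomials, PosSLP $\in$ BPP would imply NP $\subseteq$ BPP [10].

## 3 Preliminaries

### 3.1 Rigid Settings

Let $V$ be a set of transmitters, and let $L(V)$ be the set of their links. A *setting* of $V$ is a choice of attempt probabilities on $L(V)$. Put
$$\xi^V_l(p)=p_l\prod_{k\in D_l\cap V}(1-P_k),\qquad l\in L(V).$$
A setting is *rigid* if no other setting makes every $\xi^V_l$ at least as large. Rigidity does not depend on the capacities or on transmitters outside $V$.

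Given positive *prices* $\lambda_l$ on $L(V)$, define
$$\Lambda_i=\sum_{l\in L(V):\ i\in D_l\cup\{i(l)\}}\lambda_l,\qquad \pi^V_l(\lambda)=\frac{\lambda_l}{\Lambda_{i(l)}}.\tag{2}$$

**Lemma 1** ([6, 7]; proof in Appendix A). *The setting $\pi^V(\lambda)$ is the unique maximizer of $\sum_{l\in L(V)}\lambda_l\log\xi_l^V$. In particular, it is rigid.*

### 3.2 A Certificate of Fairness

The next lemma expresses the bottleneck structure of [1] in a form that covers routes.

**Lemma 2** (Proof in Appendix A). *Let $p$ carry $r>0$. Suppose that disjoint sets of transmitters $V_1,\dots,V_k$ and numbers $t_1\le\dots\le t_k$ satisfy the following.*

1. *For $l\in L(V_j)$, we have $D_l\subseteq V_1\cup\dots\cup V_j$ and $x_l(p)=y_l(r)$.*
2. *The setting $p$ is rigid on each $V_j$.*
3. *Every route $R_s$ meets some $L(V_j)$, and $r_s=t_j$ for the least such $j$.*

*Then $r=r^*$.*

### 3.3 Stations and Blocks

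Our hard networks are single-hop and have unit capacities. They are built from *stations*. A station of *multiplicity* $M$ is a transmitter with $M$ links to private receivers, which never transmit. Station $a$ *hears* station $b$ if every receiver of $a$ is adjacent to the transmitter of $b$. There are no other edges.

In the settings we specify, a station splits its attempt probability equally among its links. We use the same letter for a station and for its probability of silence. Each link of a station $a$ of multiplicity $M$ thus has rate
$$\frac{1-a}{M}\prod_{b\text{ heard by }a}b.$$

A *block* is a set of stations with a rigid setting in which all its links have the same positive rate, called its *level*. We construct networks block by block, and a block hears no later block. The *order condition* says that no block hears a block of higher level.

If the order condition holds, sort the blocks by level, breaking ties by order of construction. Lemma 2 then shows that **the fair rate of every link is the level of its block**.

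Two modifications change the level of a block without changing any probability of silence. *Scaling* by an integer $M$ multiplies all its multiplicities by $M$ and divides its level by $M$. Letting all its stations hear an additional station $f$ multiplies its level by $f$.

### 3.4 Illustrative Example: The Gate

A *monomial* is a product of distinct, already constructed stations; the empty product is 1. Let $A,B$ be positive monomials and $\alpha,\beta$ positive integers. The *gate* $[\alpha A:\beta B]$ has two stations:

- an output $g$ of multiplicity $\beta$, which hears the factors of $A$;
- a station of multiplicity $\alpha$, which hears $g$ and the factors of $B$.

The second station always transmits, and nobody hears it. The rates $(1-g)A/\beta$ and $gB/\alpha$ are equal when
$$g=\frac{\alpha A}{\alpha A+\beta B},\qquad\text{with level}\quad\frac{AB}{\alpha A+\beta B}.\tag{3}$$
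This setting arises from (2) by giving the two stations total prices $1-g$ and $g$. So a gate is a block.

## 4 Hardness of Approximating the Fair Rates

### 4.1 Exact Arithmetic

A *signal* of value $u\in(-1,1)$ is a pair of stations $u^+=(1+u)/2$ and $u^-=(1-u)/2$. Exchanging them negates the value. The two gates $[A:B]$ and $[B:A]$ form a signal $\mathrm{Pair}(A,B)$ of value $(A-B)/(A+B)$. Thus $\mathrm{Pair}(1,1)$ is *zero*, and $\mathrm{Pair}(u^+,u^-)$ is a *copy* of $u$.

Given four monomials, build $g=[A:B]$ and $g'=[A':B']$, and then $\mathrm{Pair}(Ag',A'g)$. By (3),
$$\frac{Ag'}{A'g}=\frac{A+B}{A'+B'}.$$
For signals $u,v$ held on different stations, this gives two exact operations:

- The choice $(A,B,A',B')=(u^+v^+,\,u^-v^-,\,u^+v^-,\,u^-v^+)$ yields the *product* $uv$.
- The choice $(A,B,A',B')=(u^+,v^+,u^-,v^-)$ yields the *mean* $(u+v)/2$.

### 4.2 Amplifying a Small Signal

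These operations can evaluate a straight-line program, but the result may be doubly exponentially small. To enlarge it we use cycles in the interference relation. Two stations that hear each other, each with silence probability $(1+\delta)/2$, obtain a rate proportional to $1-\delta^2$. A rate deficit of order $\delta^2$ therefore shows up as a change of order $\delta$ in the attempt probabilities.

The *amplifier* reads a signal $u$ and a reference signal $\varepsilon>0$. It has five stations of multiplicity one:

- $a$ and $a'$ hear each other and $u^+$;
- $b$ and $b'$ hear each other and $u^-$;
- $w$ hears $a$, $b$ and $\varepsilon^-$.

Its output is $\mathrm{Pair}(a,b)$.

**Lemma 3** (Proof in Appendix B). *Suppose $|u|\ge\varepsilon^2$, and put $\delta=(|u|+\varepsilon)/(1+|u|)$. The five stations form two successive blocks, with levels*
$$\frac{1-|u|}{8}\le\frac{(1+\delta)(1-\varepsilon)}{8}.$$
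*The output has value $\operatorname{sign}(u)\,\delta/(2+\delta)$. Its magnitude lies between $\varepsilon/3$ and $(|u|+\varepsilon)/2$.*

So the amplifier keeps the sign of $u$ and can raise its magnitude from $\varepsilon^2$ to the order of $\varepsilon$.

**Lemma 4** (Proof in Appendix B). *From a straight-line program of length $K$, one can construct in polynomial time a list of $O(K)$ zero, copy, product, mean and amplifier operations with the following property. Starting from any signal $h\in(0,1)$, every signal has magnitude at most $h$ and every amplifier meets the hypothesis of Lemma 3. The last signal has magnitude at least $h/32$, and it is positive exactly when $z_K>0$. Each signal is read at most twice.*

### 4.3 Ordering the Levels

The fair allocation carries out this computation if the order condition holds. Scaling alone would require large multiplicities, and hence large degrees. Instead we bring all operations to nearly the same level. We then separate them with a *ladder* of auxiliary stations whose silence probabilities are known exactly.

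**Lemma 5** (Proof in Appendix C). *There are absolute constants $\Delta_0$ and $\theta_0>0$ with the following property. From a straight-line program of length $K$, one can construct in polynomial time a network of blocks with $O(K)$ links and degree at most $\Delta_0$ that satisfies the order condition. It contains a signal $u$ with $\theta_0\le|u|\le1/2$, which is positive exactly when $z_K>0$.*

### 4.4 The Lower Bounds

**Theorem 1** (Proof in Appendix D). *Fix a rational $\eta\in(0,1/2)$. For single-hop networks with unit capacities, both of the following promise problems are PosSLP-hard under polynomial-time many-one reductions.*

*(a) Given a link $l$ in a network of degree at most a constant $\Delta(\eta)$, distinguish $r_l^*\ge1-\eta$ from $r_l^*\le\eta$.*

*(b) Given a network with $n$ links, distinguish the case in which at least $(1-\eta)n$ links have fair rate at least $1-\eta$ from the case in which every link has fair rate at most $n^{-1+\eta}$.*

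By (b), it is PosSLP-hard to confine the median fair rate, or the total fair throughput, to an interval whose endpoints have ratio $n^{1-\eta}$. The exponent is optimal, since ratio $4n$ needs no computation. By contrast, the smallest fair rate is the value of a single convex program [1].

The next result uses no complexity assumption.

**Theorem 2** (Proof in Appendix E). *For every $\eta\in(0,1/2)$ there are constants $\Delta$ and $\kappa>0$ such that the following holds for infinitely many $n$. Some single-hop network with $n$ links and degree at most $\Delta$ has a link $l$ and a capacity vector $c\in[1-2^{-2^{\kappa n}},1]^L$ with*
$$r_l^*(\mathbf 1)\ge1-\eta,\qquad r_l^*(c)\le\eta.$$

Take $\eta=1/10$. Consider any protocol, even a centralized one with unlimited computation, that knows the network but learns the capacities only from the outcomes of transmissions. Its first $T$ slots under $\mathbf 1$ and under $c$ can be coupled to agree except with probability $nT2^{-2^{\kappa n}}$. Suppose that in both cases it estimates $r_l^*$ to within $1/3$ with probability at least $2/3$. The two estimates cannot coincide when both are correct, so
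$$T\ge\frac{2^{2^{\kappa n}}}{3n}.$$

## 5 Algorithm Based on Perturbing the Capacities

We return to arbitrary fixed routes and rational capacities. In view of Theorem 1, we do not try to decide which of several nearly tight constraints is the true bottleneck. We choose a nearly tight set and adjust the capacities so that it becomes an exact bottleneck.

### 5.1 Identifying Bottlenecks Using Prices

Fix a rational $\epsilon\in(0,1)$. Let $t_0$ be the largest power of two that is at most $\min_l c_l/(4nm)$, and put
$$\zeta=\frac{\epsilon}{16n},\qquad\gamma=\frac{\zeta t_0}{8n^2},\qquad\delta=\frac{\zeta\gamma^n}{4n}.$$

As in [1], transmitters are frozen in stages. The state consists of working capacities $\hat c$, attempt probabilities $p$, the set $U$ of unfrozen transmitters, and session rates. A session is frozen when its route contains a link of a frozen transmitter. All unfrozen sessions have a common rate $t$. We maintain the following invariant.

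**(I)** All session rates lie in $[t_0,2]$, all $\hat c_l$ are less than 2, and $p$ carries the session rates under $\hat c$.

For $l\in L(U)$, let $b_l=\hat c_l\prod_{k\in D_l\setminus U}(1-P_k)$. Let $y_l(\tau)$ be the load on $l$ when the unfrozen sessions have rate $\tau$. The *margin* of $l$ under a setting $p$ of $U$ is
$$\psi_l(p,\tau)=\log\frac{b_l\,\xi_l^U(p)}{y_l(\tau)}.$$

**Lemma 6** (Proof in Appendix F). *Suppose that (I) holds and some session is unfrozen. In time polynomial in the length of the state and $\log(1/\delta)$, one can find a rational $\tau\in[t,2]$ and positive rational prices on $L(U)$, with sum 1, such that*
$$-4\delta\le\psi_l(\pi^U(\lambda),\tau)\le\frac{4\delta}{\lambda_l}\qquad(l\in L(U)).\tag{4}$$
*The prices are dyadic, with length polynomial in $n$, $\log m$ and $\log(1/\delta)$. The number $\tau$ is obtained from $[t,2]$ by $O(\log(1/\delta))$ bisections.*

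Thus links with large prices are almost tight. To decide which prices count as large, we look for a gap.

### 5.2 Solution Approach

1. Set $\hat c=c$, $t=t_0$ and all $p_l=1/(2n)$. Let $U$ contain every transmitter.
2. Compute $\tau$ and $\lambda$ by Lemma 6.
3. List the prices in decreasing order. Cut the list just before the first price that is less than $\gamma$ times its predecessor. Let $B$ be the set of links before the cut, or all of $L(U)$ if there is no cut. Let $V$ be the set of their transmitters.
4. Set $p=\pi^V(\lambda)$ on $V$, using only the prices on $L(V)$. Set $p=\pi^U(\lambda)$ on $U\setminus V$.
5. Give the unfrozen sessions rate $t:=\tau$. For $l\in B$, reset $\hat c_l$ so that throughput equals load. For $l\in L(U)\setminus B$, multiply $\hat c_l$ by $1+4\zeta$.
6. Remove $V$ from $U$. If an unfrozen session remains, return to step 2.
7. Multiply $\hat c$ and the session rates by $1-\epsilon/2$, and output them as $c'$ and $r$, together with $p$.

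**Theorem 3** (Proof in Appendix G). *For every network with fixed routes and rational capacities, the procedure runs in deterministic time polynomial in the input length and $\log(1/\epsilon)$. Its output is rational and satisfies*
$$(1-\epsilon)c_l\le c_l'\le c_l\quad(l\in L),\qquad r=r^*(c'),$$
*and $p$ carries $r$ under $c'$.*

The network can realize $c'$ by discarding at most an $\epsilon$ fraction of the packets on each link. The theorem does not say that $r^*(c')$ is close to $r^*(c)$, and by Theorem 2 it need not be.

### 5.3 Random Capacities

Such sensitivity is rare, in the sense of smoothed analysis [16].

**Theorem 4** (Proof in Appendix H). *Consider a network with fixed routes, and rationals $\sigma,\eta,\beta\in(0,1)$. Let $c$ be uniformly distributed in any axis-parallel cube of side $\sigma$ contained in $[\sigma,1]^L$. An algorithm that reads only a truncation of $c$ returns a feasible $r$, and attempt probabilities that carry it, in time polynomial in the size of the network and $\log(1/(\sigma\eta\beta))$. With probability at least $1-\beta$,*
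$$\max_s|r_s-r_s^*(c)|\le\eta.$$

## 6 Conclusion

Lexicographic max-min fairness in an Aloha network can perform exact arithmetic and amplify doubly exponentially small differences. Unless PosSLP is in P, no polynomial-time algorithm approximates the fair rates of every network, although each bottleneck stage is convex. After an exponentially small reduction of the capacities, exact fairness can be reached in polynomial time, including for end-to-end sessions on fixed routes.

We do not prove NP-hardness, or a converse reduction to PosSLP. Our hard networks use general hearing graphs, as in [1], and we have not realized them as unit disk graphs. Our algorithm is centralized, and we make no claim about the speed of local iterative versions.

## Appendix

### A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The objective is the sum over $i\in V$ of
$$\sum_{l:\,i(l)=i}\lambda_l\log p_l+\Big(\Lambda_i-\sum_{l:\,i(l)=i}\lambda_l\Big)\log(1-P_i),$$
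where a term with coefficient zero is omitted. The numbers $p_l$ and $1-P_i$ form a probability vector. By Gibbs' inequality, the unique maximizer is proportional to the coefficients, which gives (2). Any setting with all $\xi^V_l$ at least as large would also be a maximizer. ∎

*Proof of Lemma 2.* Let $p^*$ carry $r^*$, so that $r^*\succeq r$. Let $S_j$ be the set of sessions whose least index in condition 3 is $j$. We show by induction that $p^*=p$ on $V_j$ and $r^*=r$ on $S_j$.

Assume this for all smaller indices, and delete $S_1\cup\dots\cup S_{j-1}$ from both rate vectors. Every remaining entry of $r$ is at least $t_j$. Hence so is every remaining entry of $r^*$. A link $l\in L(V_j)$ carries only sessions of $S_1\cup\dots\cup S_j$. Therefore
$$x_l(p^*)\ge y_l(r^*)\ge y_l(r)=x_l(p)>0.$$
The factors of (1) from outside $V_j$ are the same for $p^*$ and $p$. Rigidity now gives $p^*=p$ on $V_j$, so the two weak inequalities above are equalities. Each session of $S_j$ uses a link of $L(V_j)$, and therefore has $r_s^*=t_j$. ∎

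### B Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* By symmetry assume $u>0$. Then $\varepsilon\le\delta<1$ and $\delta\le u+\varepsilon$.

The first block is $\{b,b'\}$, with $b=b'=1/2$. It is rigid, by equal prices, and has level $(1-u)/8$.

The second block is $\{a,a',w\}$. Here $a=a'=(1+\delta)/2$, and $w$ always transmits. This setting arises from (2) with the positive prices
$$\lambda_a=a,\qquad\lambda_{a'}=1-a,\qquad\lambda_w=\frac{2a-1}{1-a},$$
so it is rigid. The rate of $w$ is $(1+\delta)(1-\varepsilon)/8$. The rates of $a$ and $a'$ are $(1-\delta^2)(1+u)/8$. These are equal because $(1-\delta)(1+u)=1-\varepsilon$. Moreover,
$$(1+\delta)(1-\varepsilon)\ge1-\varepsilon^2\ge1-u.$$
The output is $(a-b)/(a+b)=\delta/(2+\delta)$, and the bounds on $\delta$ finish the proof. ∎

*Proof of Lemma 4.* Append steps that replace the output $z$ by $2z-1$. We may then assume that $z_K$ is a nonzero integer. A signal can be halved by taking its mean with zero. Compute $e_0=h/2$ and $e_{i+1}=e_i^2$, and put $\varepsilon_i=e_i/4$.

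Represent $z_i$ as a quotient $\nu_i/\mu_i$ of signals, starting with $\nu_0=\mu_0=h$. For a product, take $(\nu_j\nu_k,\ \mu_j\mu_k)$. For a sum or difference, take
$$\Big(\frac{\nu_j\mu_k\pm\nu_k\mu_j}{2},\ \frac{\mu_j\mu_k}{2}\Big).$$
By induction $\mu_i\ge2e_i$, since $\mu_i\ge(2e_{i-1})^2/2$. Hence $u_K:=\nu_K$ has the sign of $z_K$, and $|u_K|\ge e_K$.

For $i=K-1,\dots,0$, let $u_i$ be the output of an amplifier that reads $u_{i+1}$ with reference $\varepsilon_i$. If $|u_{i+1}|\ge e_{i+1}/16=\varepsilon_i^2$, then Lemma 3 applies and gives $|u_i|\ge\varepsilon_i/3\ge e_i/16$. Thus $|u_0|\ge h/32$, and the sign is preserved.

No operation produces a magnitude larger than that of its largest operand, so all magnitudes are at most $h$. Finally, give each use of a signal its own copy, taken from a chain of copies. This keeps the length $O(K)$, puts the operands of each operation on different stations, and lets each signal be read at most twice. ∎

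### C Proof of Lemma 5

**Layers.** Take the list of Lemma 4 and append a chain of four copies of its last signal. Split each operation into at most two *layers*. Its final Pair is one layer. The preceding gates $g,g'$, or the five amplifier stations, form the other. Let $T=O(K)$ be the number of layers.

Append $T$ *boosting* layers, each regarded as one operation. Such a layer reads four signals $v_1,\dots,v_4$ of equal value and forms $\mathrm{Pair}(\prod v_i^+,\prod v_i^-)$ four times. It multiplies $\operatorname{artanh}v=\frac12\log(v^+/v^-)$ by 4. Number all layers backward, from $2T-1$ for the first to $0$ for the last.

**Equalizing the levels.** As the operands of an operation tend to zero, every factor in its gates tends to $1/2$. Each gate has the same number $k\le4$ of factors on both sides, so by (3) its level tends to $2^{-k-1}$. Scale it by $2^{4-k}$. Both amplifier levels tend to $1/8$; scale those blocks by 4.

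There are finitely many kinds of operation. By (3) and Lemma 3, each level is a positive Lipschitz function of operands of magnitude at most $1/2$, on each of the two sign cases for an amplifier. So there is an absolute constant $C\ge1$ such that, for operands of magnitude at most $\rho\le1/2$,
$$|\log(32\cdot\text{level})|\le C\rho.\tag{5}$$
Fix an integer $i_0$ with $2^{i_0}\ge32C$, and put $J=2T+i_0$.

**The ladder.** Before all layers, build the gates
$$d_0=[2:4],\qquad d_{j+1}=[2d_j:1],\qquad f_j=[1:2d_j]\qquad(0\le j\le J).$$
By (3), $d_j=1/(2+2^{-j})$. The gate $d_0$ has level $1/6$, and both $d_{j+1}$ and $f_j$ have level $1/(4+2^{-j})$. Thus the ladder satisfies the order condition. Scale it by 32, so that its levels are below $1/128$.

The pair $(f_j,d_{j+1})$ is a signal of value
$$h_j=\frac1{2^{j+2}+1}.$$
Use $h=h_J\in[2^{-J-3},2^{-J-2}]$ as the starting signal in Lemma 4.

**Sizes of the signals.** The operations in the first $T$ layers read magnitudes at most $h$. Their last signal $u_0$ satisfies $h/32\le\operatorname{artanh}|u_0|\le2h$. Boosting layer $j$ therefore reads magnitudes at most $4^{T-1-j}\cdot2h\le2^{-i_0}4^{-j}$. In all cases, the operation containing layer $j$ has operands of magnitude at most $2^{-i_0-j}$.

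A signal $u$ produced by layer 0 has the sign of $u_0$ and satisfies
$$2^{-i_0-8}\le\operatorname{artanh}|u|\le2^{-i_0-1}.$$
We may take $\theta_0=2^{-i_0-9}$.

**Separating the levels.** Let every station in layer $j$ also hear $f_j=(1+h_j)/2$. None of them already does so, because $j<J$. By (5), every level in layer $j$ now satisfies
$$\big|\log(64\cdot\text{level})-\log(1+h_j)\big|\le2^{-j-5}.$$
On the other hand,
$$\log\frac{1+h_j}{1+h_{j+1}}\ge\frac{h_j-h_{j+1}}{1+h_j}=\frac{2^{j+2}}{(2^{j+2}+2)(2^{j+3}+1)}\ge2^{-j-4}.$$
This exceeds $2^{-j-5}+2^{-j-6}$. So every level in layer $j$ exceeds every level in layer $j+1$, and all these levels exceed $1/128$. Within a layer, a block hears another only in an amplifier, where Lemma 3 gives the required inequality. The order condition follows.

There are $O(K)$ stations, and their multiplicities are bounded. Each hears, and is heard by, a bounded number of stations. This gives the bounds on size and degree. ∎

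### D Proof of Theorem 1

Let $k\ge1$ be an integer, to be chosen below. Take an integer $M=O(1+\log(k/\eta))$ with $\exp(-2M\theta_0)\le\eta/k$, and put $H=2\cdot4^M$. For fixed $\eta$, $H$ is polynomial in $k$. Extend the network of Lemma 5 by three layers:

1. $M$ copies $v_1,\dots,v_M$ of $u$;
2. $k$ gates $g=[\prod v_i^-:\prod v_i^+]$;
3. $k$ gates $o=[1:g]$, one for each gate of the previous layer.

Since $u^\pm\ge1/4$, we have $g\ge4^{-M}$. By (3), all levels in these layers lie in $[1/H,1]$. Scale the network of Lemma 5 by $2^kH^3$, and the three layers by $2^kH^2$, $2^kH$ and $2^k$, respectively. The order condition holds, and all levels are at most $2^{-k}$.

Now add any number of *targets*. A target is a station of multiplicity one that hears the $k$ stations $o$ and always transmits. It is a block of level $(1+g)^{-k}>2^{-k}$. The order condition still holds, so this level is its fair rate.

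We have $g=1/(1+(u^+/u^-)^M)$ and $|\log(u^+/u^-)|\ge2\theta_0$. This gives two cases.

- If $z_K>0$, then $g\le\eta/k$. Each target has fair rate at least $(1+\eta/k)^{-k}\ge1-\eta$.
- Otherwise $g\ge1-\eta/k$. Each target has fair rate at most $(2-\eta/k)^{-k}\le2^{-k}/(1-\eta/2)\le2^{1-k}$. Every other link also has fair rate at most $2^{1-k}$.

For (a), choose a constant $k$ with $2^{1-k}\le\eta$, and use one target. The degree depends only on $\eta$, and there are $O_\eta(K)$ links.

For (b), choose $k=\lceil(2/\eta)\log_2K\rceil$. The number of links other than targets is $n_0\le K2^kk^{O(1)}$. Use $\lceil n_0/\eta\rceil$ targets, so that they make up at least a $1-\eta$ fraction of all links. Then $n\le2^{(1+\eta/2)k+o(k)}$, which is polynomial in $K$. For large $K$ we obtain $n^{1-\eta}\le2^{k-1}$, that is, $2^{1-k}\le n^{-1+\eta}$. Short programs can be padded. ∎

### E Proof of Theorem 2

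We may assume that $\eta$ is rational. Use the construction for Theorem 1(a) with one change: in the proof of Lemma 4, omit the program and let $u_K$ be a copy of $e_K$. Also use $C+5$ in place of $C$ in Appendix C. With unit capacities $u_K=e_K>0$, so the target has fair rate at least $1-\eta$.

The two gates of this copy contain exactly two stations that hear $e_K^+$. Give their links the capacity
$$c_0=(e_K^-/e_K^+)^2,$$
and leave all other capacities at 1. In (3), this has the effect of multiplying $e_K^+$ by $c_0$. The copy now has $u_K^+/u_K^-=e_K^-/e_K^+$, so $u_K=-e_K$.

The levels of these two gates change by a factor in $[c_0,1]$. Since $e_K\le1/10$, we have $|\log c_0|\le5e_K$. Hence (5) holds with $C+5$, and the order condition is preserved. The rest of the construction applies with the sign reversed, so the target has fair rate at most $\eta$.

Finally, $h\le1/5$ gives $1-c_0\le5e_K\le5\cdot10^{-2^K}\le2^{-2^K}$, and $n=O_\eta(K)$. ∎

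### F Proof of Lemma 6

By (I), $t_0\le b_l<2$ and $t_0\le y_l(\tau)\le2m$ for $\tau\in[t,2]$. Define
$$\phi(\tau)=\max_p\min_{l\in L(U)}\psi_l(p,\tau).$$
This function is $(1/t_0)$-Lipschitz. We have $\phi(t)\ge0$ by (I). We also have $\phi(2)<0$, because an unfrozen session uses a link of $L(U)$. Taking all $p_l=1/(2n)$ shows that $\phi\ge-\log(8nm/t_0)$.

**Prices for a fixed $\tau$.** Write $\psi_l(\lambda)=\psi_l(\pi^U(\lambda),\tau)$. We first find prices with sum 1 such that
$$\sum_l\lambda_l\psi_l(\lambda)\le\min_l\psi_l(\lambda)+\delta.\tag{6}$$
By Lemma 1, the left side equals $F(\lambda)=\max_p\sum_l\lambda_l\psi_l(p,\tau)$. The function $F$ is convex, and it is smooth for $\lambda>0$, with gradient $\psi(\lambda)$. On the simplex it satisfies $\phi(\tau)\le F\le\log(2/t_0)$.

Put $\mu=\delta/(2n)$, and let $\lambda^\circ$ minimize $F(\lambda)-\mu\sum_l\log\lambda_l$ on the open simplex. For some multiplier $\nu$,
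$$\psi_l(\lambda^\circ)=\nu+\mu/\lambda_l^\circ\qquad(l\in L(U)).$$
Hence $F(\lambda^\circ)\le\nu+\delta/2$, and (6) holds at $\lambda^\circ$ with $\delta/2$ in place of $\delta$. Since $\nu\ge\phi(\tau)-1$ and $\psi_l\le\log(2/t_0)$, we also have
$$\lambda_l^\circ\ge\lambda_{\min}:=\frac{\mu}{\lceil1+\log(16nm/t_0^2)\rceil}.$$

Restrict the simplex to $\lambda_l\ge\lambda_{\min}/2$. There the objective is $\mu$-strongly convex. By (2), each $\psi_l$ is a constant plus at most $2n$ signed logarithms of nonempty partial sums of $\lambda$. So it is Lipschitz with constant $\mathrm{poly}(n)/\lambda_{\min}$.

We use the ellipsoid method in the following form [14]. Suppose a convex function on a rational polytope has value and gradient bounded by $\Gamma$, and both can be evaluated to any accuracy in polynomial time. Then it can be minimized to within $2^{-b}$ in time polynomial in the input length, $\log\Gamma$ and $b$. By strong convexity, we can approximate $\lambda^\circ$ to any polynomial number of bits. Rounding to a sufficiently fine dyadic grid in the simplex gives (6). The mesh needed depends only on $n,m,t_0$ and $\delta$, and $\delta\le t_0$.

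**Choosing $\tau$.** The number $\omega=\exp(\min_l\psi_l(\lambda))$ is rational. Since $\min_l\psi_l(\lambda)\le\phi(\tau)\le F(\lambda)$, (6) gives
$$\phi(\tau)-\delta\le\log\omega\le\phi(\tau).$$
Bisect $[t,2]$, and stop when $|\omega-1|\le3\delta$. If $\omega>1+3\delta$, then $\phi(\tau)>0$, and we keep the upper half. If $\omega<1-3\delta$, then $\phi(\tau)<0$, and we keep the lower half.

The interval always contains a zero of $\phi$, and the stopping test succeeds whenever $|\phi(\tau)|\le\delta$. So $O(\log(1/(t_0\delta)))=O(\log(1/\delta))$ bisections suffice.

On stopping, $-4\delta\le\min_l\psi_l\le3\delta$. By (6), $\lambda_l(\psi_l-\min_{l'}\psi_{l'})\le\delta$ for every $l$. Together these give (4). ∎

### G Proof of Theorem 3

Invariant (I) holds after step 1, by the choice of $t_0$. Consider a stage that begins with (I).

**The set $B$ is closed under interference.** By (4), the setting $\pi^U(\lambda)$ has $b_l\xi_l^U\ge t_0/2$ for all $l\in L(U)$. Since $b_l<2$, in this setting
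$$p_l\ge t_0/4,\qquad1-P_k\ge t_0/4\qquad(l\in L(U),\ k\in D_l\cap U).\tag{7}$$
Let $\theta$ be the least price in $B$. Then $\theta\ge\gamma^n/n$, and all prices outside $B$ are less than $\gamma\theta$.

Suppose that $i\in U$ transmits on a link of $B$, or belongs to $D_l$ for some $l\in B$. Then $\Lambda_i\ge\theta$. By (2) and (7), every link of $i$ has price at least $\theta t_0/4\ge\gamma\theta$, and so belongs to $B$. Therefore
$$L(V)=B,\qquad D_l\cap U\subseteq V\quad(l\in B).\tag{8}$$

**Step 4 changes the margins little.** For $i\in V$, dropping the prices outside $B$ lowers $\Lambda_i$ by at most $n\gamma\theta\le n\gamma\Lambda_i$. Compared with $\pi^U(\lambda)$, each attempt probability of $i$ thus increases by a factor of at most $1/(1-n\gamma)$, and $P_i$ increases by at most $n\gamma$.

Put $\chi=4n\gamma/t_0=\zeta/(2n)$. By (7), each factor of each $\xi_l^U$ is multiplied by a number between $1-\chi$ and $1/(1-\chi)$. There are at most $n$ factors, so each margin changes by at most $2n\chi=\zeta$. Since $4\delta/\theta\le\zeta$, (4) shows that after step 4
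$$|\psi_l|\le2\zeta\quad(l\in B),\qquad\psi_l\ge-2\zeta\quad(l\in L(U)\setminus B).$$

**Step 5 restores the invariant.** It makes the links of $B$ exactly tight. It makes the other links of $L(U)$ feasible, because $1+4\zeta\ge\exp(2\zeta)$. By (8) for the earlier stages, the throughputs of previously frozen links do not change. Neither do their loads, which come only from frozen sessions.

Each stage changes $\log\hat c_l$ by at most $4\zeta$. Each stage also freezes a transmitter, so there are at most $n$ stages. Throughout, therefore,
$$|\log(\hat c_l/c_l)|\le\epsilon/4.$$
In particular $\hat c_l<2$, and (I) is maintained.

**The output is exactly fair.** Let $V_j$ and $t_j$ be the set and rate chosen in stage $j$. The $t_j$ are nondecreasing. Condition 1 of Lemma 2 follows from (8) and step 5. Condition 2 follows from Lemma 1 and step 4. Condition 3 is the rule for freezing sessions. So the rates before step 7 are $r^*(\hat c)$.

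Multiplying all capacities by a constant multiplies the fair rates by that constant. Thus $r=r^*(c')$. Moreover,
$$1-\epsilon\le(1-\epsilon/2)\exp(-\epsilon/4)\le c_l'/c_l\le(1-\epsilon/2)\exp(\epsilon/4)\le1.$$

**Running time.** We have $\log(1/\delta)=O(n\log(n/(\epsilon t_0)))$. The rates are dyadic and gain $O(\log(1/\delta))$ bits per stage. The attempt probabilities are ratios of sums of prices, whose lengths have a fixed polynomial bound.

Each working capacity is either $c_l$ times a power of $1+4\zeta$, or a load divided by $p_l\prod_{k\in D_l}(1-P_k)$. So all numbers have polynomial length, and Lemma 6 bounds the time of each stage. ∎

### H Proof of Theorem 4

Let $\epsilon\le\sigma/2$ be a power of two, to be fixed below. Round $c$ down to multiples of $\epsilon$ and apply Theorem 3. The output is $r^*(c')$, where $c_l-2\epsilon\le c_l'\le c_l$. It is therefore feasible under $c$. We bound the probability that it is far from $r^*(c)$ by a volume argument of the kind used for condition numbers [17].

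For each session $s$ and each integer $0\le j\le1/\eta$, consider the set
$$\{c\in(0,1]^L:\ r_s^*(c)>j\eta\}$$
and its complement in $(0,1]^L$. There are at most $2m(1+1/\eta)$ such sets. If $|r_s^*(c)-r_s^*(c')|>\eta$ for some $s$, then one of them, say $Z$, contains $c'$ but not $c$. Put
$$Z_i=Z+[-2\epsilon,2\epsilon]^i\times\{0\}^{n-i}\qquad(0\le i\le n).$$
Then $c\in Z_n\setminus Z_0$, so $c\in Z_i\setminus Z_{i-1}$ for some $i$.

Membership in any $Z_i$ is expressed by a formula with two blocks of real quantifiers. It says that there exist a shift of the capacities and a feasible pair $(p,r)$, with the required inequality on $r_s$, such that no feasible pair has lexicographically greater rates. The number of variables, the number of distinct polynomials and their degrees are all polynomial in $n$ and $m$.

For a fixed number of blocks, quantifier elimination [15] shows that a subset of $\mathbb R$ defined by such a formula is a union of at most $D=2^{\mathrm{poly}(n,m)}$ intervals and points. The bound does not depend on the real coefficients. It therefore applies to the intersection of $Z_{i-1}$ with any line parallel to the $i$th axis.

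On such a line, $Z_i$ is obtained by extending each of these pieces by $2\epsilon$ at both ends. So $Z_i\setminus Z_{i-1}$ has length at most $4\epsilon D$ on the line. By Fubini's theorem, its probability is at most $4\epsilon D/\sigma$. The total failure probability is at most
$$\frac{8mn(1+1/\eta)D\,\epsilon}{\sigma}.$$
This is at most $\beta$ for a choice of $\epsilon$ with $\log(1/\epsilon)$ polynomial in $n$, $m$ and $\log(1/(\sigma\eta\beta))$. ∎
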